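\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\aRS}{\alpha_{\mathrm{RS}}}

\begin{document}

\title{Smoothness, storage capacity, and trainability of wide treelike neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replica theory expresses the storage capacity of a wide treelike two-layer network through the Gaussian norm of the derivative of its activation function $g$. It does not establish when this formula is correct, or whether a learning algorithm can find the solutions. Here, we study both questions for Gaussian inputs, fixed $\pm1$ readout weights, and analytic activations with rapidly decaying second derivative, taking first the input dimension and then the width to infinity. We prove that the replica-symmetric capacity $\aRS$ at margin $\kappa\geq0$ is exact if and only if $\Vert g''\Vert_\gamma^2/\Vert g'\Vert_\gamma^2+\aRS\Phi(\kappa/\sigma)\leq1$, where $\sigma^2$ is the variance of the activation and $\Phi$ is the Gaussian distribution function. When this inequality is strict, every approximate local minimum of a smoothed squared hinge loss is nearly optimal, at any load. Hence, whenever the formula is exact, perturbed gradient descent stores all but an arbitrarily small fraction of the patterns in polynomial time at every load below capacity. The condition holds above an explicit margin for several commonly used activations. At zero margin, it fails for every nonlinear activation in our class.
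\end{abstract}

\maketitle

How many examples a neural network can store, and how many a learning algorithm can make it store, are distinct questions. For the perceptron with non-negative margin, convexity gives them the same answer, and Gardner's formula for that answer is a theorem \cite{gardner,shcherbina}. A hidden layer destroys convexity. The simplest model in which to study the consequences is the treelike committee machine (TCM) \cite{barkai,engel,baldassi}. Zavatone-Veth and Pehlevan \cite{zvp} computed its replica-symmetric (RS) capacity at infinite width for a general activation function, and found it to be governed by the first derivative of the activation. Their work left two matters open. The first is whether their estimates are ever correct, since the method is not rigorous and replica symmetry breaking lowers the RS value in their nonlinear examples. The second is whether smoothness also bears on the trainability of treelike networks, as it does for heavily overparameterized fully-connected ones \cite{panigrahi}.

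In this Letter, we show that, for smooth activations and Gaussian inputs, a single inequality involving the \emph{second} derivative speaks to both. It is necessary and sufficient for the RS capacity to be exact. Whenever it holds, gradient descent with small random perturbations reaches that capacity, up to an arbitrarily small fraction of errors. To our knowledge, this is the first proof that a gradient method attains the sharp storage threshold of a network with a trained nonlinear hidden layer.

Several recent works are closely related. Stojnic used Gaussian comparison inequalities to bound TCM capacities from above, and evaluated a hierarchy of refinements at large width \cite{stojnic}. Annesi, Malatesta, and Zamponi \cite{annesi} solved the wide TCM non-rigorously with full replica symmetry breaking; our inequality is their de Almeida--Thouless stability condition \cite{dat} evaluated at capacity. Rigorous free energy formulas are now available for a single spherical unit \cite{openai,chenmourrat}. For non-convex single-unit models, Vilucchio \emph{et al.} \cite{vilucchio} proved the RS formula for the minimal loss under a stability condition by message passing, with assumptions that exclude hard margin constraints. Our method descends from Kac--Rice studies of spin glasses \cite{fyodorov,huangsellke} and empirical risks \cite{maillard,asgari,montanarisaeed}. In particular, Montanari and Saeed \cite{montanarisaeed} showed that all local minima of certain single-unit models share the same statistics at sufficiently large loads. To reach capacity, we need a statement of this kind up to the stability boundary, for a diverging number of hidden units, and at arbitrarily small loss.

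\emph{The treelike committee machine}---The network has $K$ branches with $d$ inputs each, for a total of $N=Kd$ weights. Branch $j$ carries a unit vector $\mathbf{w}_j\in\R^d$ and a fixed readout weight $v_j=\pm1$. There are $P=\lfloor\alpha N\rfloor$ patterns, with independent inputs $\mathbf{x}_j^\mu\sim\mathcal{N}(0,I_d)$ and labels $y^\mu=\pm1$. The preactivations and stabilities are
\begin{align}
h_j^\mu=\mathbf{w}_j\cdot\mathbf{x}_j^\mu,\qquad
S_\mu(\mathbf{h}^\mu)=\frac{y^\mu}{\sqrt K}\sum_{j=1}^K v_j\, g(h_j^\mu).
\end{align}
We write $\Vert\cdot\Vert_\gamma$ for the $\mathcal{L}^2$ norm under the standard Gaussian measure. As in \cite{zvp}, the output threshold cancels the mean activation, so we take $\E g=0$. We put
\begin{align}
\sigma^2=\Vert g\Vert_\gamma^2,\qquad A=\Vert g'\Vert_\gamma^2,\qquad b=\Vert g''\Vert_\gamma^2/A .
\end{align}

Throughout, we assume that \emph{$g$ is real analytic and non-constant, and that $g''$ is a Schwartz function}. This covers the linear, error, hyperbolic tangent, logistic, softplus, and Swish functions. It excludes ReLU, sign, and the quadratic.

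``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$ at fixed $K$. All statements hold uniformly over the labels and readout signs, and so apply also to random labels independent of the inputs. A solution at margin $\kappa\geq0$ is a choice of weights with $S_\mu\geq\kappa$ for all $\mu$. Let $\alpha_c^-(\kappa)$ be the supremum of the loads at which, for all large $K$, a solution exists w.h.p. Let $\alpha_c^+(\kappa)$ be the infimum of the loads at which, for all large $K$, w.h.p.\ none exists.

\emph{Storage capacity}---With $z\sim\mathcal{N}(0,\sigma^2)$, the RS prediction of \cite{zvp} reads
\begin{align}
\aRS(\kappa)=\frac{A}{\E(\kappa-z)_+^2}.
\end{align}
The inequality that decides its validity is
\begin{align}\label{eqn:star}
b+\aRS(\kappa)\,\Phi(\kappa/\sigma)\leq1 .
\end{align}

\begin{theorem}\label{thm:capacity}
Let $\kappa\geq0$. If \eqref{eqn:star} holds, then $\alpha_c^-(\kappa)=\alpha_c^+(\kappa)=\aRS(\kappa)$. If it fails, then $\alpha_c^+(\kappa)<\aRS(\kappa)$.
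\end{theorem}

The second term in \eqref{eqn:star} equals $A/M_0$, where
\begin{align}
M_0=\E\left[(\kappa-z)^2\mid z<\kappa\right]
\end{align}
increases strictly from $\sigma^2$ to infinity with $\kappa$. Thus, \eqref{eqn:star} holds precisely when $\Vert g''\Vert_\gamma<\Vert g'\Vert_\gamma$ and $\kappa\geq\kappa_*$, where $\kappa_*$ solves $M_0=A/(1-b)$. Since $A\geq\sigma^2$, we have $\kappa_*=0$ only for linear $g$. Above $\kappa_*$, nonlinearity multiplies the perceptron capacity at margin $\kappa/\sigma$ by exactly $A/\sigma^2$. Table \ref{tab} gives examples.

\begin{table}[b]
\caption{\label{tab}The smallest margin $\kappa_*$ at which the RS capacity is exact, and the capacity there. Entries are rounded numerical evaluations of one-dimensional Gaussian integrals.}
\begin{ruledtabular}
\begin{tabular}{lcccc}
Activation & $A/\sigma^2$ & $b$ & $\kappa_*/\sigma$ & $\aRS(\kappa_*)$\\ \hline
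$1/(1+e^{-x})$ & 1.03 & 0.11 & 0.18 & 1.57\\
$\log(1+e^{x})$ & 1.08 & 0.15 & 0.30 & 1.37\\
$\tanh x$ & 1.18 & 0.65 & 1.45 & 0.38\\
$\erf x$ & 1.23 & 0.80 & 2.25 & 0.20
\end{tabular}
\end{ruledtabular}
\end{table}

\emph{Trainability}---We train the network by minimizing
\begin{align}
L(\mathbf{w})=\frac1N\sum_{\mu=1}^P\ell\big(S_\mu(\mathbf{h}^\mu)\big)
\end{align}
over the product of spheres. We call $\ell$ \emph{admissible} if it is non-negative, convex, and twice differentiable, with $\ell'$ bounded and $\ell''$ bounded and Lipschitz. The logistic loss is one example. Another is the smoothed squared hinge loss $\ell_{\kappa,\omega}$, with $0<\omega<1$. It vanishes on $[\kappa,\infty)$, and $x\mapsto\ell_{\kappa,\omega}''(\kappa-x)$ is the piecewise linear function through $(0,0)$, $(\omega,1)$, $(1/\omega,1)$, and $(2/\omega,0)$ that is zero elsewhere. As $\omega\downarrow0$, $\ell_{\kappa,\omega}(x)$ tends locally uniformly to $(\kappa-x)_+^2/2$.

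An \emph{$\eta$-local minimum} is a point at which the Riemannian gradient of $L$ has norm at most $\eta$ and the Riemannian Hessian has no eigenvalue below $-\eta$. We define
\begin{align}\label{eqn:e}
e=\inf\left\{\alpha\,\E\,\ell(z+U)\;:\;\alpha\,\E U^2\leq A\right\},
\end{align}
where the random variable $U$ may be coupled to $z$ in any way. For $\ell=\ell_{\kappa,\omega}$, we have $e=0$ exactly when $\alpha\leq\aRS(\kappa)$.

\begin{theorem}\label{thm:landscape}
Suppose that either
\begin{itemize}
\item[(a)] $\ell$ is admissible and $\alpha\leq1-b$, or
\item[(b)] \eqref{eqn:star} holds strictly, $\ell=\ell_{\kappa,\omega}$ with $\omega$ below a constant $\omega_0(g,\kappa)>0$, and $\alpha>0$ is arbitrary.
\end{itemize}
For every $\varepsilon>0$ and all large $K$, there is an $\eta>0$, independent of $N$, such that w.h.p.\ $\min L\geq e-\varepsilon$ and every $\eta$-local minimum has $L\leq e+\varepsilon$.
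\end{theorem}

\begin{corollary}\label{cor:gd}
Suppose that \eqref{eqn:star} holds and $\alpha<\aRS(\kappa)$. There is a smoothed squared hinge loss with the following property. For every $\varepsilon>0$ and all large $K$, perturbed Riemannian gradient descent \cite{criscitiello}, from any initial point, w.h.p.\ visits within $N^{\mathcal{O}(1)}$ steps a point at which all but $\varepsilon P$ patterns have $S_\mu\geq\kappa$.
\end{corollary}

For logistic and softplus networks, this includes loads at which the patterns outnumber the weights.

\emph{Statistics of local minima}---Both theorems follow from one constraint on the statistics of local minima. In terms of the orthonormal Hermite expansion $g=\sum_kg_k\mathrm{He}_k$, let
\begin{align}
\hat g(x)=xg'(x)-g''(x)=\sum_{k}k\,g_k\mathrm{He}_k(x),
\end{align}
which again satisfies our assumptions. We define $\rho_\mu$ as $S_\mu$ with $g$ replaced by $\hat g$, and let $\nu_{\mathbf{w}}$ be the empirical law of the $P$ pairs $(S_\mu,\rho_\mu)$. For weights independent of the data, this approaches the law $Q_0$ of a centered Gaussian pair $(z,\rho_0)$ with variances $\sigma^2$ and $(1+b)A$ and covariance $A$. Writing $\lambda=-\ell'$, we let $Q_t$ be the law of the unique solution $(S,\rho)$ to
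\begin{align}\label{eqn:Qt}
S=z+t\lambda(S),\qquad\rho=\rho_0+(1+b)\,t\lambda(S).
\end{align}
For $t>0$ and a law $\nu$ of $(S,\rho)$, we put
\begin{align}
u&=t\lambda(S), & \tau&=\frac{t\ell''(S)}{1+t\ell''(S)},\nonumber\\
a(t)&=\frac{\alpha}{A}\E_\nu u^2, & \zeta(t)&=\alpha\,\E_\nu\tau^2,
\end{align}
and $\psi(a)=a-1-\log a$, with $\psi(0)=\infty$. Both $a$ and $\zeta$ are continuous and non-decreasing in $t$, and $a(t)=t^2m/A$ with $m=\alpha\E_\nu\lambda^2$.

Let $\mathcal{K}$ be the set of laws with $\E_\nu(S^2+\rho^2)\leq C_0$, where $C_0(g,\alpha)$ is fixed in Appendix \ref{app:gordon}. It is compact in the Wasserstein distance $W_1$. Let $\mathcal{M}\subset\mathcal{K}$ consist of the laws such that
\begin{itemize}
\item[(i)] $S$ is distributed as $z+U$ for some $U$ with $\alpha\E U^2\leq A$;
\item[(ii)] for every $t>0$ with $b\,a(t)+\zeta(t)<1$, the relative entropy satisfies
\begin{align}\label{eqn:kl}
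\alpha\KL(\nu\,\Vert\,Q_t)\leq\tfrac12\psi\big(a(t)\big).
\end{align}
\end{itemize}

\begin{proposition}\label{prop}
Let $\ell$ be admissible and $\alpha,\varepsilon>0$. For all large $K$, there is an $\eta>0$ such that, w.h.p., $\nu_{\mathbf{w}}$ is within $W_1$ distance $\varepsilon$ of $\mathcal{M}$ at every $\eta$-local minimum.
\end{proposition}

We prove this in Appendices \ref{app:gordon}--\ref{app:wide}. To use it, we increase $t$ from zero. If $a$ reaches one first, then \eqref{eqn:kl} forces $\nu=Q_t$, whose loss is optimal. Otherwise $ba+\zeta$ reaches one first, and Appendix \ref{app:landscape} shows that, in the setting of Theorem \ref{thm:landscape}(b), this costs more entropy than \eqref{eqn:kl} allows. Appendix \ref{app:exact} converts near-solutions into exact ones. When \eqref{eqn:star} fails, Appendix \ref{app:converse} shows that solutions at loads close to $\aRS$ would produce a minimum violating \eqref{eqn:kl}.

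\emph{Discussion}---For smooth activations, the first derivative sets the RS capacity, while the second decides at which margins it is attained. Where it is attained, finding near-solutions is computationally easy. Steep nonlinearities, such as those used to model dendritic spikes, lie outside this regime. For $g(x)=\erf(\beta x)$, one has $b=4\beta^4/(1+4\beta^2)$, so the RS formula overestimates the capacity at every margin once $\beta^2\geq(1+\sqrt2)/2$.

Our results have several limitations. They concern Gaussian inputs, whereas \cite{zvp} used binary ones, and we do not quantify how wide the network must be. Gradient descent is shown to make the fraction of errors small; the step that removes the last errors is an existence argument. When \eqref{eqn:star} fails, we neither determine the capacity nor show that training is hard. In particular, at zero margin with $b<1$, training at margin $\kappa_*$ succeeds up to the load $\aRS(\kappa_*)$, and how much further gradient descent can go remains open.

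\onecolumngrid
\appendix

\section{Bounds that hold for all weights}\label{app:gordon}

In this appendix, we collect consequences of Gordon's comparison inequality. This use of the inequality is known; see \cite{stojnic,montanarizhou}. Let $X_j$ be the $P\times d$ input matrix of branch $j$, let $\mathbf{h}(\mathbf{w})$ be the $P\times K$ array of preactivations, and let $\mathbf{Z}$ be a $P\times K$ standard Gaussian array. We write $|\cdot|$ for Euclidean and Frobenius norms, $\Vert\cdot\Vert$ for the operator norm, and $\langle\cdot\rangle$ for the average over patterns.

\begin{lemma}\label{lem:gordon}
Suppose that a property of arrays holds w.h.p.\ for all arrays within distance $\sqrt N+N^{1/3}$ of $\mathbf{Z}$. Then w.h.p.\ it holds for $\mathbf{h}(\mathbf{w})$ for all $\mathbf{w}$.
\end{lemma}

\begin{proof}
Let $\mathcal{H}$ be the closure of the set on which the property fails. For $\Lambda\in\R^{P\times K}$ with $|\Lambda|=1$ and columns $\Lambda_j$, consider
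\begin{align}
\mathcal{X}=\sum_j\Lambda_j^\T X_j\mathbf{w}_j+\sum_j\gamma_j|\Lambda_j|,\qquad
\mathcal{Y}=\Lambda\cdot\mathbf{Z}+\sum_j|\Lambda_j|\,\boldsymbol{\xi}_j\cdot\mathbf{w}_j,
\end{align}
with independent standard Gaussian $\boldsymbol{\gamma}\in\R^K$ and $\boldsymbol{\xi}\in\R^N$. The covariance of $\mathcal{X}$ exceeds that of $\mathcal{Y}$ by $\sum_j(|\Lambda_j||\Lambda_j'|-\Lambda_j\cdot\Lambda_j')(1-\mathbf{w}_j\cdot\mathbf{w}_j')\geq0$, which vanishes if $\mathbf{w}=\mathbf{w}'$. By Gordon's inequality \cite{gordon}, $\inf_{\mathbf{w},\mathbf{h}\in\mathcal{H}}\max_\Lambda(\mathcal{X}-\Lambda\cdot\mathbf{h})$ therefore stochastically dominates the same expression with $\mathcal{Y}$. The former is at most $|\boldsymbol{\gamma}|$ if some $\mathbf{h}(\mathbf{w})$ lies in $\mathcal{H}$. The latter is at least $\mathrm{dist}(\mathbf{Z},\mathcal{H})-|\boldsymbol{\xi}|$, which w.h.p.\ exceeds $N^{1/4}$.
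\end{proof}

The following statements hold w.h.p.\ for all $\mathbf{w}$ simultaneously, with constants independent of $K$.

\emph{(U1)} For a fixed $c$-Lipschitz function $f$ on $\R^K$, we have $|\langle f(\mathbf{h}^\mu)\rangle-\E f(\mathbf{Z}^1)|\leq2c/\sqrt\alpha$. This follows from the Cauchy--Schwarz inequality and the law of large numbers. If $f$ depends on one coordinate only, applying the lemma to that branch alone improves the bound to $2c/\sqrt{\alpha K}$.

\emph{(U2)} We have $\langle S_\mu^2+\rho_\mu^2\rangle\leq C_0$, since $S_\mu$ and $\rho_\mu$ have bounded Lipschitz constants and bounded Gaussian second moments. A bound of the same kind holds with any centered Lipschitz function in place of $g$.

\emph{(U3)} The empirical law of the $S_\mu$ is within $W_1$ distance $o_K(1)$ of a law satisfying (i). Indeed, write $\mathbf{h}^\mu=\mathbf{Z}^\mu+\Delta^\mu$ with $\langle|\Delta^\mu|^2\rangle\leq1/\alpha+o(1)$. We have $\Vert\nabla^2S_\mu\Vert\leq C/\sqrt K$ and $\E(|\nabla S_\mu(\mathbf{Z}^\mu)|-\sqrt A)^2\leq C/K$. Taylor expansion gives $S_\mu(\mathbf{h}^\mu)=S_\mu(\mathbf{Z}^\mu)+U_\mu$ with $|U_\mu|\leq\sqrt A|\Delta^\mu|$, up to errors of average size $\mathcal{O}(K^{-1/2})$. The central limit theorem applies to $S_\mu(\mathbf{Z}^\mu)$.

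Since an admissible loss is Lipschitz, (U3) gives
\begin{align}\label{eqn:lower}
\min L\geq e-o_K(1).
\end{align}
The laws in \eqref{eqn:e} form a $W_1$-compact set, so the infimum is attained. For $\ell_{\kappa,\omega}$, it vanishes if and only if some feasible $U$ satisfies $U\geq(\kappa-z)_+$, that is, if and only if $\alpha\leq\aRS(\kappa)$. Hence $\alpha_c^+\leq\aRS$ at every margin.

\section{Counting approximate local minima at finite width}\label{app:count}

In this appendix, we fix $K>4/\alpha$ and allow constants to depend on $K$. We prove a bound of Kac--Rice type, analogous to those of \cite{asgari,montanarisaeed}. We argue directly, because we need approximate minima on a product of spheres. The importance of approximate critical points for algorithms was stressed in \cite{huangsellke}.

\subsection{The determinant of the Hessian}

Let $n=K(d-1)$, and let $Y_1,\dots,Y_K$ be independent $P\times(d-1)$ standard Gaussian matrices. Let $Y^\mu$ be the $K\times n$ block diagonal matrix whose $j$th block is row $\mu$ of $Y_j$. Given symmetric $K\times K$ matrices $B_\mu\succeq-1/4$, define
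\begin{align}\label{eqn:chi}
\Gamma_\mu=B_\mu(I+B_\mu)^{-1},\qquad\chi_j=\frac1d\sum_\mu(\Gamma_\mu^2)_{jj}.
\end{align}
Note that $\Vert\Gamma_\mu\Vert\leq1$.

\begin{lemma}\label{lem:det}
Fix $C,C',\xi,\delta>0$. Let $-1/4\preceq B_\mu\preceq C$, $\chi_j\leq1-\xi$, and $|r_j|\leq C$, and put $H=\bigoplus_jr_jI_{d-1}+d^{-1}\sum_\mu(Y^\mu)^\T B_\mu Y^\mu$. For large $N$, the probability that $\max_j\Vert Y_j\Vert\leq2\sqrt P$, $H\succ0$, and
\begin{align}
\log\det H>d\sum_j(r_j-1)+\sum_\mu\log\det(I+B_\mu)+\delta N
\end{align}
all hold is at most $e^{-C'N}$.
\end{lemma}

\begin{proof}
Fix an integer $k$, and let $V$ be an $n\times k$ standard Gaussian matrix. If $H\succ0$, then $(\det H)^{-k/2}=\E_V\exp[-\frac12\tr V^\T(H-I)V]$. The blocks of $V$ have polar decompositions $V_j=O_j\Sigma_j$, where $O_j$ is a uniform orthonormal $k$-frame independent of $\Sigma_j$. Restricting to the likely event $\max_j\Vert\Sigma_j-\sqrt dI\Vert\leq d^{1/4}$, we obtain, for bounded $\Vert H\Vert$,
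\begin{align}\label{eqn:detZ}
\log\det H\leq d\sum_j(r_j-1)-\frac2k\log\mathcal{Z}+o(N),\qquad
\mathcal{Z}=\E_O\exp\Big[-\frac12\sum_\mu\tr(Y^\mu O)^\T B_\mu Y^\mu O\Big],
\end{align}
where $O$ stacks the $O_j$. Each $Y^\mu O$ is a standard Gaussian matrix, so $\E\mathcal{Z}=\prod_\mu\det(I+B_\mu)^{-k/2}$.

For independent $O$ and $O'$, put $J_j=O_j^\T O_j'$, $J=\bigoplus_jJ_j$, and $\tilde\Gamma_\mu=\Gamma_\mu\otimes I_k$. A Gaussian integration gives
\begin{align}
\frac{\E\mathcal{Z}^2}{(\E\mathcal{Z})^2}=\E_J\prod_\mu\det\big(I-\tilde\Gamma_\mu J\tilde\Gamma_\mu J^\T\big)^{-1/2}.
\end{align}
As $\tilde\Gamma_\mu$ is a contraction, Jensen's inequality in an eigenbasis of $\tilde\Gamma_\mu JJ^\T\tilde\Gamma_\mu$ gives $\tr(\tilde\Gamma_\mu JJ^\T\tilde\Gamma_\mu)^p\leq\tr[\tilde\Gamma_\mu(JJ^\T)^p\tilde\Gamma_\mu]$, and likewise with $J$ and $J^\T$ exchanged. H\"older's inequality for Schatten norms then yields
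\begin{align}
\tr\big(\tilde\Gamma_\mu J\tilde\Gamma_\mu J^\T\big)^p\leq\sum_j(\Gamma_\mu^2)_{jj}\tr(J_jJ_j^\T)^p,\qquad p=1,2,\dots.
\end{align}
Summing the logarithmic series bounds the moment ratio by $\prod_j\E\det(I-J_jJ_j^\T)^{-d\chi_j/2}$. The density of $J_j$ is $\det(I-J_jJ_j^\T)^{(d-2k-2)/2}$ times a constant that grows polynomially in $d$ \cite{eaton}. Since $\chi_j\leq1-\xi$, the ratio is at most polynomial in $N$. By the Paley--Zygmund inequality, $\mathcal{Z}\geq\E\mathcal{Z}/2$ with probability at least $N^{-\mathcal{O}(1)}$.

The convex set $\{\max_j\Vert Y_j\Vert\leq2\sqrt P\}$ has exponentially small complement. On it, the gradient of $\log\mathcal{Z}$ with respect to $Y$ has norm at most $C\sup_O(\sum_j|Y_jO_j|^2)^{1/2}\leq2C\sqrt{KPk}$. Applying Gaussian concentration to a Lipschitz extension, the probability of lying in this set with $\log\mathcal{Z}<\log\E\mathcal{Z}-\delta kN/4$ is at most $2e^{-c\delta^2kN}$ for large $N$, where $c$ does not depend on $k$. Taking $k$ large and using \eqref{eqn:detZ} proves the lemma.
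\end{proof}

\subsection{The first moment}

Let $\Psi_\mu=\ell\circ S_\mu$, whose gradient and Hessian are bounded and Lipschitz. Let $G=\mathrm{diag}(G_j)\succ0$ be such that
\begin{align}\label{eqn:G}
B_\mu(\mathbf{h})=G^{1/2}\nabla^2\Psi_\mu(\mathbf{h})G^{1/2}\succeq-1/4\qquad\text{for all }\mathbf{h}\in\R^K.
\end{align}
The map $T_\mu(\mathbf{h})=\mathbf{h}+G\nabla\Psi_\mu(\mathbf{h})$ is a diffeomorphism with Jacobian $\det(I+B_\mu)$, because $G^{-1}T_\mu$ is the gradient of a strongly convex function. Let $F_\mu$ be a bounded Lipschitz function on $\R^K$ that depends on $\mu$ only through $y^\mu$. For an array $\mathbf{h}$, define $\chi_j$ by \eqref{eqn:chi} with $B_\mu=B_\mu(\mathbf{h}^\mu)$, and put
\begin{gather}
m_j=\frac1d\sum_\mu\big(\partial_j\Psi_\mu(\mathbf{h}^\mu)\big)^2,\qquad
r_j=-\frac1d\sum_\mu h_j^\mu\,\partial_j\Psi_\mu(\mathbf{h}^\mu),\\
\Xi=\sum_\mu\Big[F_\mu(\mathbf{h}^\mu)-\log\E e^{F_\mu(T_\mu^{-1}\mathbf{Z}^\mu)}\Big]-\frac d2\sum_j\psi(G_j^2m_j).
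\end{gather}

\begin{lemma}\label{lem:count}
For every $\xi>0$, there is an $\eta>0$ such that w.h.p.\ every $\eta$-local minimum with $\min_jm_j\geq\xi$ and $\max_j\chi_j\leq1-\xi$ has $\Xi\leq\xi N$.
\end{lemma}

\begin{proof}
We introduce a small parameter $\delta$. In this proof, $o(N)$ denotes a quantity whose ratio to $N$ vanishes as $N\to\infty$ and then $\delta\downarrow0$. We work on the event $\Omega$ that all singular values of all $X_j$ lie in $[\sqrt P/2,2\sqrt P]$ and all $|\mathbf{x}_j^\mu|\leq2\sqrt d$, which holds w.h.p.\ \cite{vershynin}.

We regard $\mathcal{L}=KL=d^{-1}\sum_\mu\Psi_\mu$ as a function on $\R^N$. Let $\Pi_{\mathbf{w}}$ project onto $\bigoplus_j\mathbf{w}_j^\perp$, let $R=\bigoplus_jr_jI_d$, and let $H(\mathbf{w})$ be the compression of $\nabla^2\mathcal{L}+R$ to the range of $\Pi_{\mathbf{w}}$. On the product of spheres, $\Pi_{\mathbf{w}}\nabla\mathcal{L}$ and $H$ are the Riemannian gradient and Hessian. Both $\nabla^2\mathcal{L}$ and $R$ have bounded norm on the shell $\mathcal{S}=\{1\leq|\mathbf{w}_j|^2\leq1+5\delta^4\text{ for all }j\}$, whose volume is $(2\pi e/d)^{N/2}e^{o(N)}$. Take $\eta=\delta^5/K$, and let $\mathbf{w}^\circ$ be an $\eta$-local minimum with $\min_jm_j\geq\xi$ and $\max_j\chi_j\leq1-\xi$. We mark quantities evaluated there with a circle.

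\emph{Step 1: the gradient is small on a large set near $\mathbf{w}^\circ$.} Let $\mathcal{U}$ consist of the points $\mathbf{w}_j=(1+c_j)\mathbf{w}_j^\circ+\mathbf{u}_j$ with $0\leq c_j\leq1/N$, $\mathbf{u}_j\perp\mathbf{w}_j^\circ$, and $|X_j\mathbf{u}_j|_\infty\leq\delta^2$. Then $|\mathbf{u}_j|\leq2\delta^2$, so $\mathcal{U}\subset\mathcal{S}$. On this convex set, each preactivation moves by at most $2\delta^2$. Therefore $m_j$, $\chi_j$, $r_j$, and $\Xi/N$ vary by $\mathcal{O}(\delta^2)$, as do $\nabla^2\mathcal{L}$ and $\Pi_{\mathbf{w}}$ in operator norm, and hence the eigenvalues of $H$. In particular, for $\mathbf{w}\in\mathcal{U}$,
\begin{align}\label{eqn:detcompare}
H(\mathbf{w})+\delta\succ0,\qquad\det(H^\circ+\delta)\leq e^{o(N)}\det(H(\mathbf{w})+\delta).
\end{align}
Put $\mathbf{f}=(H^\circ+\delta)\mathbf{u}$, so that $|\mathbf{u}|\leq2|\mathbf{f}|/\delta$ and $|H^\circ\mathbf{u}|\leq|\mathbf{f}|$. We expand $\nabla\mathcal{L}(\mathbf{w})+R^\circ\mathbf{w}$ about $\mathbf{w}^\circ$ and apply $\Pi_{\mathbf{w}}$, which annihilates $R^\circ\mathbf{w}$. This gives $|\Pi_{\mathbf{w}}\nabla\mathcal{L}|\leq2\delta^5+|H^\circ\mathbf{u}|+C\delta^2|\mathbf{u}|$, and so
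\begin{align}
|\Pi_{\mathbf{w}}\nabla\mathcal{L}|^2\leq(1+C_1\delta)|\mathbf{f}|^2+C_1\delta^9.
\end{align}
If $\mathbf{f}\sim\mathcal{N}(0,\delta^8I_n/d)$, each $\mathbf{x}_j^\mu\cdot\mathbf{u}_j$ is a centered Gaussian of variance at most $16\delta^6$. By \v{S}id\'ak's inequality \cite{sidak}, all the constraints defining $\mathcal{U}$ then hold with probability at least $(1-2e^{-1/(32\delta^2)})^{PK}=e^{-o(N)}$. Writing $\varphi$ for the density of $\mathcal{N}(0,(1+C_1\delta)\delta^8I_n/d)$ and changing variables from $\mathbf{u}$ to $\mathbf{f}$, we find
\begin{align}\label{eqn:vol}
\int_{\mathcal{U}}\varphi(\Pi_{\mathbf{w}}\nabla\mathcal{L})\,d\mathbf{w}\geq\frac{e^{-o(N)}}{\det(H^\circ+\delta)}\geq e^{-CN}.
\end{align}

\emph{Step 2: replacing the determinant.} Define
\begin{align}
\mathcal{W}(\mathbf{h})=\exp\Big[d\sum_j(G_jr_j-1-\log G_j)\Big]\prod_\mu\det(I+B_\mu).
\end{align}
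Call $\mathbf{w}\in\mathcal{S}$ bad if $\max_j\chi_j\leq1-\xi/2$, $H+\delta\succ0$, and $\det(H+\delta)>e^{(2+\max_jG_j)\delta N}\mathcal{W}$. For fixed $\mathbf{w}$, the restrictions of the $X_j$ to $\mathbf{w}_j^\perp$ are standard Gaussian and independent of $\mathbf{h}(\mathbf{w})$. We condition on $\mathbf{h}(\mathbf{w})$ and apply Lemma \ref{lem:det} to $G^{1/2}(H+\delta)G^{1/2}$. For every $C'$, the probability that $\Omega$ holds and $\mathbf{w}$ is bad is then eventually at most $e^{-C'N}$. Since $\mathrm{vol}(\mathcal{S})\sup\varphi\leq\delta^{-CN}$, Markov's inequality shows that w.h.p.\ the integral of $\varphi$ over all bad points is less than half of the last expression in \eqref{eqn:vol}. Using \eqref{eqn:detcompare} at the other points, we conclude that, w.h.p.\ and for every such $\mathbf{w}^\circ$,
\begin{align}\label{eqn:I}
\mathcal{I}\equiv\int_{\mathcal{S}}\varphi(\Pi_{\mathbf{w}}\nabla\mathcal{L})\,\mathcal{W}e^{\Xi}\,\mathbf{1}\{\min_jm_j\geq\xi/2\}\,d\mathbf{w}\geq e^{\Xi^\circ-o(N)}.
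\end{align}

\emph{Step 3: the expectation.} Given $\mathbf{h}(\mathbf{w})$, the blocks of $\Pi_{\mathbf{w}}\nabla\mathcal{L}$ are independent with laws $\mathcal{N}(0,m_jI_{d-1}/d)$. The conditional mean of $\varphi$ is thus at most $\prod_j(2\pi m_j/d)^{-(d-1)/2}$. On $\Omega$ we have $|\mathbf{h}|^2\leq CN$, and there the density of $\mathbf{h}(\mathbf{w})$ is at most $e^{o(N)}$ times the standard Gaussian density. Therefore,
\begin{align}
\E[\mathcal{I}\mathbf{1}_\Omega]\leq e^{o(N)}\,\E\Big[\prod_j(e/m_j)^{d/2}\,\mathcal{W}e^\Xi\Big],
\end{align}
where on the right $\mathbf{h}$ is standard Gaussian. With $\phi$ the standard Gaussian density on $\R^K$, the definitions give
\begin{align}
\mathcal{W}\prod_j(e/m_j)^{d/2}e^{-d\psi(G_j^2m_j)/2}
=e^{d\sum_j(G_jr_j-G_j^2m_j/2)}\prod_\mu\det(I+B_\mu)
=\prod_\mu\frac{\phi(T_\mu\mathbf{h}^\mu)\det(I+B_\mu)}{\phi(\mathbf{h}^\mu)}.
\end{align}
This is the likelihood ratio of $(T_\mu^{-1}\mathbf{Z}^\mu)_\mu$ with respect to $\mathbf{Z}$, so the last expectation equals one. Markov's inequality and \eqref{eqn:I} give $\Xi^\circ\leq o(N)$ w.h.p., and we finish by taking $\delta$ small.
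\end{proof}

\section{The infinite-width limit}\label{app:wide}

In this appendix, we prove Proposition \ref{prop}. Constants are now independent of $K$. By (U2), w.h.p.\ every $\nu_{\mathbf{w}}$ lies in $\mathcal{K}$. By compactness, it suffices to show that each $\nu\in\mathcal{K}\setminus\mathcal{M}$ has a neighborhood that, for large $K$ and small $\eta$, w.h.p.\ contains $\nu_{\mathbf{w}}$ for no $\eta$-local minimum. If $\nu$ violates (i), this follows from (U3).

Suppose that $\nu$ violates (ii) at some $t$, and abbreviate $a=a(t)$ and $\zeta=\zeta(t)$. Then $m>0$ and $ba+\zeta<1$. By the Donsker--Varadhan formula, there is a bounded Lipschitz $F$ on $\R^2$ with
\begin{align}\label{eqn:violate}
\alpha\big(\E_\nu F-\log\E_{Q_t}e^F\big)>\tfrac12\psi(a).
\end{align}
We consider points with $\nu_{\mathbf{w}}$ near $\nu$. Below, $o(1)$ vanishes as $K\to\infty$ and the neighborhood shrinks.

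\emph{Most branches are typical.} Let $f$ be $(g')^2$ or $(g'')^2$. We apply (U1) to $|K^{-1}\sum_j\pm(f(h_j)-\E f)|$ for each of the $2^K$ choices of signs. The mean and Lipschitz constant of this function are $\mathcal{O}(K^{-1/2})$. It follows that, for all $\mathbf{w}$ and all coefficients $c_\mu$,
\begin{align}
\frac1K\sum_j\Big|\big\langle c_\mu\big(f(h_j^\mu)-\E f\big)\big\rangle\Big|\leq\frac{C}{\sqrt K}\max_\mu|c_\mu|.
\end{align}
Call branch $j$ typical if its term is at most $K^{-1/4}$ for both choices of $f$ and for both $c_\mu=\lambda(S_\mu)^2$ and $c_\mu=\tau(S_\mu)^2$. All but $\mathcal{O}(K^{3/4})$ branches are typical. We set $G_j=t/A$ on typical branches, and $G_j=G_*$, a small constant, on the others. Only finitely many matrices $G$ arise for a given $K$, so Lemma \ref{lem:count} can be applied to all of them at once.

\emph{The quantities $m_j$.} We have $m_j=N^{-1}\sum_\mu\lambda(S_\mu)^2g'(h_j^\mu)^2$, so $G_j^2m_j=a+o(1)$ on typical branches. Moreover, $c\leq m_j\leq C$ on all branches. To see the lower bound, note that $\lambda$ is bounded and $m>0$, so a fraction $p>0$ of the patterns have $\lambda^2\geq m/(2\alpha)$. Since $g'\neq0$ almost everywhere, we can choose $c'>0$ with $\E(2-|g'|/c')_+\leq p/4$. By the one-coordinate form of (U1), on each branch at most a fraction $p/2$ of the patterns have $|g'(h_j^\mu)|\leq c'$. Hence $K^{-1}\sum_j\psi(G_j^2m_j)=\psi(a)+o(1)$.

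\emph{The quantities $\chi_j$.} We have $B_\mu=D+\ell''\mathbf{p}\mathbf{p}^\T$, where $D$ is diagonal and
\begin{align}
D_{jj}=-\lambda\,G_j\frac{y^\mu v_jg''(h_j^\mu)}{\sqrt K},\qquad p_j=\sqrt{G_j}\,\frac{y^\mu v_jg'(h_j^\mu)}{\sqrt K}.
\end{align}
Thus \eqref{eqn:G} holds for large $K$. By the Sherman--Morrison formula,
\begin{align}
(\Gamma_\mu^2)_{jj}=D_{jj}^2+p_j^2\,\frac{(\ell'')^2|\mathbf{p}|^2}{(1+\ell''|\mathbf{p}|^2)^2}+\mathcal{O}(K^{-3/2}).
\end{align}
By (U1), the average over patterns of $\big||\mathbf{p}|^2-t\big|$ is $o(1)$. Hence $\chi_j=ba+\zeta+o(1)$ on typical branches, while $\chi_j\leq CG_*+o(1)$ on the others. All $\chi_j$ are thus bounded away from one.

\emph{The reference law.} If $\mathbf{h}=T_\mu^{-1}\mathbf{Z}^\mu$, then $h_j=Z_j+\lambda G_jy^\mu v_jg'(Z_j)/\sqrt K+\mathcal{O}(1/K)$, where $\lambda=\lambda(S_\mu(\mathbf{h}))$. Since $\E g'\hat g'=\sum_kk^2g_k^2=(1+b)A$, Taylor expansion and the law of large numbers give
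\begin{align}
S_\mu(\mathbf{h})=S_\mu(\mathbf{Z}^\mu)+t\lambda+o(1),\qquad\rho_\mu(\mathbf{h})=\rho_\mu(\mathbf{Z}^\mu)+(1+b)t\lambda+o(1)
\end{align}
in probability. The map $S\mapsto S-t\lambda(S)$ has a $1$-Lipschitz inverse. By the central limit theorem, $(S_\mu,\rho_\mu)(\mathbf{h})$ converges in law to $Q_t$, uniformly in the signs and in the set of atypical branches.

Lemma \ref{lem:count}, with $F_\mu=F(S_\mu,\rho_\mu)$ and $\xi$ small, now shows that an $\eta$-local minimum in the neighborhood would force $\alpha(\E_\nu F-\log\E_{Q_t}e^F)\leq\psi(a)/2+\xi+o(1)$. This contradicts \eqref{eqn:violate}. \qed

\medskip
We record one consequence. For $\nu\in\mathcal{M}$ with $m>0$, let
\begin{align}\label{eqn:that}
\hat t=\min\big\{t>0:\max\big(a(t),\,ba(t)+\zeta(t)\big)=1\big\}.
\end{align}
By lower semicontinuity of relative entropy, \eqref{eqn:kl} holds also at $t=\hat t$.

\section{Absence of spurious local minima}\label{app:landscape}

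In this appendix, we prove Theorem \ref{thm:landscape} and Corollary \ref{cor:gd}. The main step is a one-dimensional inequality that turns the local stability condition \eqref{eqn:star} into a global statement.

\subsection{An inequality for truncated Gaussians}

We write $x=\kappa-z$, and $\E_+$ for expectation conditional on $x>0$, so that $M_0=\E_+x^2$.

\begin{lemma}\label{lem:laplace}
For $\kappa\geq0$ and $\theta\geq0$, we have $\E_+e^{-\theta x^2/2}\leq(1+\theta M_0)^{-1/2}$.
\end{lemma}

\begin{proof}
By scaling, we may take $\sigma=1$. Let $\mu_n$ be the moments of the density proportional to $e^{\kappa x-cx^2/2}$ on $x>0$, where $c=1+\theta$. Integration by parts gives $c\mu_1\geq\kappa$ and $c\mu_{n+2}=\kappa\mu_{n+1}+(n+1)\mu_n$. In particular, $c\mu_2\geq1$. Therefore $c\mu_3=\kappa\mu_2+2\mu_1\leq3c\mu_1\mu_2$, and
\begin{align}
c(\mu_4-3\mu_2^2)=\kappa(\mu_3-3\mu_1\mu_2)\leq0.
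\end{align}
It follows that $\partial_\theta\mu_2=-(\mu_4-\mu_2^2)/2\geq-\mu_2^2$, so $\mu_2\geq M_0/(1+\theta M_0)$. We conclude by integrating $\partial_\theta\log\E_+e^{-\theta x^2/2}=-\mu_2/2$.
\end{proof}

For $\ell=\ell_{\kappa,\omega}$, the variables $u$ and $\tau$ under $Q_t$ are functions of $x$. They vanish for $x\leq0$, and differentiating \eqref{eqn:Qt} gives $du/dx=\tau$.

\begin{lemma}\label{lem:scalar}
Let $\kappa\geq0$ and $0<M<M_0$. If $\omega$ is small enough, then for $\ell=\ell_{\kappa,\omega}$, all $t>0$, and all $\theta\geq0$,
\begin{align}
\E_{Q_t}\Big[(1+\theta M)^{\tau^2/2}e^{-\theta u^2/2}\Big]\leq1.
\end{align}
\end{lemma}

\begin{proof}
By Bernoulli's inequality, it suffices to show that $\mathcal{J}=\E_+[(1+\theta M\tau^2)^{1/2}e^{-\theta u^2/2}]\leq1$. Put $\bar\tau=t/(1+t)$ and $\vartheta=\theta\bar\tau^2$. The definition of the loss gives $\tau\leq\bar\tau$ and $u\geq\bar\tau x_\omega$, where $x_\omega=\min\{(x-\omega)_+,1/\omega-\omega\}$.

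We first treat large $\vartheta$. Let $f$ be the density of $x$ under $\E_+$. Letting $\theta\to\infty$ in Lemma \ref{lem:laplace} shows that $f(0)\sqrt{\pi M_0/2}\leq1$. Fix a small $\delta$, and let $\omega<\delta/2$. On $(0,\delta)$, we use $(1+\theta M\tau^2)^{1/2}\leq1+\sqrt{\theta M}\tau$ and $\tau\,dx=du$. Beyond $\delta$, we use $x_\omega\geq\delta/2$. This gives
\begin{align}
\mathcal{J}\leq\Big(\delta+\sqrt{\pi M/2}\Big)\sup_{[0,\delta]}f+(1+\vartheta M)^{1/2}e^{-\vartheta\delta^2/8}.
\end{align}
As $M<M_0$, we can choose $\delta$ and then $\Theta$ so that this is less than one for $\vartheta\geq\Theta$.

For $\vartheta\leq\Theta$, Lemma \ref{lem:laplace} gives
\begin{align}
\mathcal{J}\leq\Big(\frac{1+\vartheta M}{1+\vartheta M_0}\Big)^{1/2}+\frac\vartheta2(1+\Theta M)^{1/2}\,\E_+(x^2-x_\omega^2).
\end{align}
The first term is at most $1-c\vartheta$ on $[0,\Theta]$, for some $c>0$. The last expectation vanishes as $\omega\downarrow0$.
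\end{proof}

\subsection{Proof of Theorem \ref{thm:landscape}}

By \eqref{eqn:lower} and Proposition \ref{prop}, it suffices to show that $\alpha\E_\nu\ell(S)\leq e$ for every $\nu\in\mathcal{M}$. If $m=0$, then $S$ almost surely minimizes $\ell$, and there is nothing to prove. Otherwise, we evaluate all quantities at $t=\hat t$, defined in \eqref{eqn:that}.

If $a=1$, then \eqref{eqn:kl} gives $\nu=Q_t$. Thus $S=z+u$ with $\alpha\E u^2=A$, and $u$ minimizes $U\mapsto\ell(z+U)+U^2/(2t)$ pointwise. For any $U$ that is feasible in \eqref{eqn:e}, taking expectations gives $\E\ell(z+u)\leq\E\ell(z+U)$, as required.

It remains to exclude $a<1$ and $\zeta=1-ba$. In case (a), this is impossible because $\zeta<\alpha\leq1-b$. In case (b), fix $M$ with $A/(1-b)<M<M_0$, and take $\omega_0$ from Lemma \ref{lem:scalar}. Put
\begin{align}
q=\frac{Aa}{M\zeta}<q_0=\frac{a(1-b)}{1-ba}<1,
\end{align}
and define $\theta>0$ by $1+\theta M=1/q$. The Donsker--Varadhan inequality and Lemma \ref{lem:scalar} give
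\begin{align}
2\alpha\KL(\nu\,\Vert\,Q_t)\geq\zeta\log(1+\theta M)-\theta Aa=\zeta\psi(q)>\zeta\psi(q_0).
\end{align}
On the other hand,
\begin{align}
\zeta\psi(q_0)-\psi(a)=ba\log a+(1-ba)\log\frac{1-ba}{1-b}\geq0,
\end{align}
since the right side is the relative entropy between Bernoulli laws with parameters $ba$ and $b$. This contradicts \eqref{eqn:kl}. \qed

\subsection{Proof of Corollary \ref{cor:gd}}

Choose $\kappa'>\kappa$ with $\alpha<\aRS(\kappa')$. Condition \eqref{eqn:star} is strict at $\kappa'$, so Theorem \ref{thm:landscape}(b) applies to $\ell=\ell_{\kappa',\omega}$, with $e=0$. At any point, at most $NL/\ell(\kappa)$ patterns have $S_\mu<\kappa$, and $\ell(\kappa)>0$. It therefore suffices to find an $\eta$-local minimum.

We use the main theorem of \cite{criscitiello}. Suppose that the pullbacks of $L\geq0$ under a second-order retraction have $C_1$-Lipschitz gradient and $C_2$-Lipschitz Hessian on unit tangent balls. Then, for small $\epsilon$, perturbed Riemannian gradient descent with suitable parameters visits, with probability at least $1-p$, a point with gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{C_2\epsilon}$. The number of steps is $\mathcal{O}(C_1L(\mathbf{w}_{\mathrm{init}})/\epsilon^2)$, up to factors polylogarithmic in the dimension, $1/p$, and the other parameters. Normalizing each branch is a second-order retraction. On $\Omega$, the quantities $C_1$, $C_2$, and $\sup L$ are at most polynomial in $N$, and we may take $C_2\geq1$. Choosing $\epsilon=\eta^2/C_2$ and $p=1/N$ proves the claim. \qed

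\section{From few errors to exact storage}\label{app:exact}

In this appendix, we show that \eqref{eqn:star} implies $\alpha_c^-\geq\aRS$, which completes the first half of Theorem \ref{thm:capacity}. We correct errors in stages with reserved branches, in the spirit of Kim and Roche \cite{kimroche}, and finish with the truncation scheme of Lyubarskii and Vershynin \cite{lv}.

Let $\alpha<\aRS(\kappa)$, and choose $\alpha_0>\alpha$ and $\kappa_0>\kappa$ with $\alpha_0<\aRS(\kappa_0)$. Since $b<1$, we have $\sum_kk(k-2)g_k^2<0$, and hence $\E g'=g_1\neq0$. Put $\theta=K^{-3/2}$, and let $S_\mu^{(k)}$ be the contribution of the first $k$ branches to $S_\mu$. We write $\mathcal{P}(k,\alpha',\kappa',\varepsilon)$ for the following statement: for any labels on $\lfloor\alpha'N\rfloor$ patterns, w.h.p.\ there are $k$ weight vectors of norm $1-\theta$ for which at most $\varepsilon N$ patterns have $S^{(k)}_\mu<\kappa'$. All loads below lie in $[\alpha,\alpha_0]$, and constants are independent of $K$ and $\varepsilon$. For small $\varepsilon$, put $\delta=\varepsilon^{1/20}$ and $\beta=\varepsilon^{1/60}$.

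\emph{Step 1: few errors imply a small distance.} Assume $\mathcal{P}(k,\alpha',\kappa',\varepsilon)$. We claim that, at load $\alpha'-3\delta$, w.h.p.\ there are weights of norm $1-\theta$ and an array $\mathbf{h}_*$ such that
\begin{align}\label{eqn:close}
S_\mu^{(k)}(\mathbf{h}_*^\mu)\geq\kappa'\text{ for all }\mu,\qquad|\mathbf{h}(\mathbf{w})-\mathbf{h}_*|^2\leq\mathcal{R}\equiv C\varepsilon\log(1/\varepsilon)N.
\end{align}
To see this, append $\lceil\delta N\rceil$ fresh patterns of each label and apply $\mathcal{P}$. Then delete $\lceil\delta N\rceil$ uniformly chosen patterns of each label. Up to order, the remaining data have the original law, and all violated patterns are deleted with probability at least $(\delta/C)^{\varepsilon N}$. The set of inputs that can be stored without error thus has Gaussian measure at least $\frac12(\delta/C)^{\varepsilon N}$. By Gaussian concentration, the actual inputs are w.h.p.\ within distance $\sqrt{\mathcal{R}}$ of an element of this set. We take the weights and preactivations that solve that nearby instance.

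\emph{Step 2: fresh branches reduce the error.} We claim that, if $\varepsilon\geq K^{-5}$ is smaller than a suitable constant, then
\begin{align}\label{eqn:induct}
\mathcal{P}(k,\alpha',\kappa',\varepsilon)\implies\mathcal{P}\big(k+\lceil\delta K\rceil,\,\alpha'-3\delta,\,\kappa'-2\beta,\,\varepsilon^{21/20}\big).
\end{align}
Take the weights from Step 1. Their deficits $D_\mu=(\kappa'-S_\mu^{(k)})_+$ satisfy $\sum_\mu D_\mu^2\leq C\mathcal{R}$. Choose a set $\mathcal{V}$ of $n=\lceil C_2\max\{\mathcal{R}/\beta^2,d\}\rceil$ patterns that contains all those with $D_\mu>\beta$, where $C_2$ is a large constant. For each new branch $j$, let $\mathbf{c}_j\in\R^P$ be the unit vector with entries $\sign(g_1)y^\mu v_j/\sqrt n$ on $\mathcal{V}$, and use the Hebbian weights $\mathbf{w}_j=(1-\theta)X_j^\T\mathbf{c}_j/|X_j^\T\mathbf{c}_j|$.

The matrix $X_j$ is independent of $\mathcal{V}$. Splitting it along $\mathbf{c}_j$ and its complement gives $X_j\mathbf{w}_j=(1-\theta)(\mathbf{Z}_j+\sqrt d\,\mathbf{c}_j)$ with $\mathbf{Z}_j$ standard Gaussian, up to an error whose norm is bounded in probability. This error changes only $o(N)$ stabilities by more than $\beta/4$. Without it, the contributions of the new branches are independent across patterns and $C\sqrt\delta$-Lipschitz in the Gaussian variables. Their means are $\mathcal{O}(1/K)$ off $\mathcal{V}$. On $\mathcal{V}$ they are at least $c\delta\sqrt{N/n}-\mathcal{O}(1/K)$, because $d/n$ is small. Since $1/K\ll\beta$, the number of patterns left below $\kappa'-2\beta$ is w.h.p.\ at most
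\begin{align}
\#\big\{\mu:D_\mu>c\delta\sqrt{N/n}\big\}+CNe^{-c\beta^2/\delta}\leq\frac{C\mathcal{R}n}{\delta^2N}+CNe^{-c\varepsilon^{-1/60}}\leq\varepsilon^{21/20}N.
\end{align}
In the last step we used $1/K\leq\varepsilon^{1/5}$, which gives $n\leq C\varepsilon^{1/5}N$.

\emph{Step 3: iteration.} Fix a small $\varepsilon_0$, and set $\varepsilon_{i+1}=\varepsilon_i^{21/20}$ until the value falls below $K^{-5}$. The sums of the corresponding $\delta_i$ and $\beta_i$ vanish as $\varepsilon_0\downarrow0$, uniformly in $K$. Put $k_0=K-\sum_i\lceil\delta_iK\rceil$, so that $k_0/K$ is close to one. For large $K$, Corollary \ref{cor:gd} at width $k_0$, load $\alpha_0$, and margin $\kappa_0$ provides unit weights with at most $\varepsilon_0N/2$ errors. Shrinking them by $1-\theta$ changes the stabilities by a vector of squared norm at most $C\theta^2KN=CN/K^2$. Hence $\mathcal{P}(k_0,\alpha',\kappa',\varepsilon_0)$ holds with $(\alpha',\kappa')$ close to $(\alpha_0,\kappa_0)$. We iterate \eqref{eqn:induct}, and apply Step 1 once more with $\varepsilon=K^{-5}$. This yields \eqref{eqn:close} for all $K$ branches at load $\alpha$, with $\kappa'\geq(\kappa+\kappa_0)/2$ and $\mathcal{R}\leq CK^{-4}d\log K$.

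\emph{Step 4: removing the last errors.} Let $s=\lfloor cd/\log K\rfloor$ with $c$ small. By a union bound \cite{vershynin}, w.h.p.\ every submatrix $X_I$ formed by at most $2s$ rows of some $X_j$ satisfies $\Vert X_IX_I^\T/d-I\Vert\leq1/2$. Fix $j$, and let $\mathbf{e}_0$ be column $j$ of $\mathbf{h}_*-\mathbf{h}(\mathbf{w})$. Let $\mathbf{a}_i$ be the restriction of $\mathbf{e}_i$ to its $s$ entries of largest magnitude, and put $\mathbf{e}_{i+1}=\mathbf{a}_i-X_jX_j^\T\mathbf{a}_i/d$. Then $|\mathbf{a}_{i+1}|\leq|\mathbf{a}_i|/2$ and $|\mathbf{e}_i-\mathbf{a}_i|_\infty\leq|\mathbf{a}_i|/\sqrt s$. The correction $\Delta_j=\sum_iX_j^\T\mathbf{a}_i/d$ therefore satisfies
\begin{align}
|\mathbf{e}_0-X_j\Delta_j|_\infty\leq\frac{2|\mathbf{e}_0|}{\sqrt s}\leq\frac{C\log K}{K^2},\qquad|\Delta_j|\leq\frac{3|\mathbf{e}_0|}{\sqrt d}\leq\theta.
\end{align}
Thus $1-2\theta\leq|\mathbf{w}_j+\Delta_j|\leq1$, and it remains to restore the norm.

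There is a unit vector $\mathbf{p}$ with $|X_j\mathbf{p}|_\infty\leq C\sqrt{\log K}$. Indeed, by \v{S}id\'ak's inequality, a sample from $\mathcal{N}(0,I_d/d)$ obeys such a bound with probability at least $e^{-d/100}$, while its norm is below $1/2$ with probability at most $e^{-d/4}$. Adding a multiple of $\pm\mathbf{p}$ of size at most $2\sqrt\theta$ puts $\mathbf{w}_j+\Delta_j$ on the unit sphere. Every preactivation is now within $CK^{-3/4}\sqrt{\log K}$ of its value in $\mathbf{h}_*$. Every stability is therefore at least $\kappa'-CK^{-1/4}\sqrt{\log K}$, which exceeds $\kappa$ for large $K$. \qed

\section{Failure of the replica-symmetric formula}\label{app:converse}

In this appendix, we prove the second half of Theorem \ref{thm:capacity}. Put $\zeta_*=\aRS(\kappa)\Phi(\kappa/\sigma)$, and suppose for a contradiction that $b+\zeta_*>1$ and $\alpha_c^+=\aRS$. Then $g$ is nonlinear. Being Lipschitz, it is not a multiple of a single Hermite polynomial, so the Cauchy--Schwarz inequality gives $A^2<\sigma^2(1+b)A$. Hence $Q_0$ is non-degenerate, and
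\begin{align}
c_*\equiv1+b-\zeta_*\geq1+b-A/\sigma^2>0.
\end{align}

\subsection{A minimum with small positive loss}

We perturb the activation to $g_s=g-s\hat g$, which satisfies our assumptions for small $s$ and has stabilities $S_\mu-s\rho_\mu$. Its parameters are $\sigma_s^2=\sigma^2-2sA+\mathcal{O}(s^2)$ and $A_s=A-2s(1+b)A+\mathcal{O}(s^2)$. Let $\Lambda(s)$ be the minimum of $L$ for this activation and the loss $\ell_{\kappa,\omega}$.

Fix a small $s_0$, and take $\alpha=\aRS-s_0^2$. By compactness, Fatou's lemma, and the triangle inequality, the value \eqref{eqn:e} for $g_{s_0}$ satisfies
\begin{align}
\liminf_{\omega\downarrow0}\sqrt{2e}\geq\sqrt{\alpha\,\E(\kappa-\sigma_{s_0}z/\sigma)_+^2}-\sqrt{A_{s_0}}=c_*\sqrt A\,s_0+\mathcal{O}(s_0^2).
\end{align}
Here we used that the derivative of $\E(\kappa-z)_+^2$ with respect to the variance of $z$ is $\Phi(\kappa/\sigma)$. We fix $\omega\leq s_0^3$ small enough that \eqref{eqn:lower} gives $\sqrt{2\Lambda(s_0)}\geq c_*\sqrt As_0-Cs_0^2$ w.h.p.\ for large $K$.

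Since $\alpha<\alpha_c^+$, there are arbitrarily large $K$ for which a solution exists with probability not tending to zero. When one exists, (U2) gives $\Lambda(s)\leq Cs^2$. Put $V(s)=(2\Lambda(s)+s_0^4)^{1/2}$, so that $V(s_0)-V(0)\geq c_*\sqrt As_0-Cs_0^2$. Divide $[0,s_0]$ into equal steps of length $\Delta\leq s_0^4$. Evaluating the loss for $s+\Delta$ at a minimizer for $s$ gives
\begin{align}
V(s+\Delta)-V(s)\leq\frac{\Delta}{V(s)}\Big(\frac1N\sum_\mu\lambda_\mu\rho_\mu+C\Delta\Big),\qquad\lambda_\mu=\lambda(S_\mu-s\rho_\mu).
\end{align}
At some grid point, we therefore have $N^{-1}\sum_\mu\lambda_\mu\rho_\mu\geq(c_*\sqrt A-Cs_0)V(s)$.

Write $m=N^{-1}\sum_\mu\lambda_\mu^2$ at this minimizer. As $\lambda^2\leq2\ell$, we have $\sqrt m\leq V(s)\leq Cs_0$. The Cauchy--Schwarz inequality and (U2) give $\sqrt m\geq cV(s)\geq cs_0^2$. They also show that replacing $\rho_\mu$ by its analog for $g_s$ changes $N^{-1}\sum_\mu\lambda_\mu\rho_\mu$ by at most $Cs_0\sqrt m$.

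A global minimizer is an $\eta$-local minimum, and the grid is finite and independent of $K$. Proposition \ref{prop} thus provides a law in the set $\mathcal{M}$ for $(g_s,\ell_{\kappa,\omega},\alpha)$ that is as close as we wish to the empirical law at such a minimizer. All the averages above are uniformly continuous on $\mathcal{K}$. Letting $s_0\downarrow0$, we obtain a sequence of such laws $\nu$, whose parameters $\alpha,\sigma,A,b$ converge to their unperturbed values, with
\begin{align}\label{eqn:seq}
\E_\nu\ell\to0,\qquad0<m\to0,\qquad\frac{\omega}{\sqrt m}\to0,\qquad\varrho\equiv\frac{\alpha\,\E_\nu\lambda\rho}{\sqrt{Am}}\geq c_*-o(1).
\end{align}
We now show that no such sequence exists. From here on, $\alpha,\sigma,A,b$ denote the parameters along the sequence.

\subsection{The fraction of active constraints}

By (i) and \eqref{eqn:seq}, any limit law of $S$ is supported on $[\kappa,\infty)$ and is that of $z+U$ with $\E U^2\leq\E(\kappa-z)_+^2$. Hence $S$ converges in law to $\max(z,\kappa)$, which has an atom of mass $\Phi(\kappa/\sigma)$ at $\kappa$. We claim that almost none of this mass comes from the window $I=(\kappa-\omega,\kappa+\delta)$ when $\delta$ is small.

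We evaluate all quantities at $t=\hat t$, and use the test function
\begin{align}
F=\frac{\tau^2}{2}\log\frac1a-\frac{u^2}{2a}+\mathbf{1}_I(S)\log\frac1\delta.
\end{align}
Either $a=1$ or $\zeta=1-ba$, so in both cases
\begin{align}
\alpha\E_\nu F\geq\tfrac12\log(1/a)-C+\alpha\,\nu(S\in I)\log(1/\delta).
\end{align}
To bound $\E_{Q_t}e^F$, we use $a^{-\tau^2/2}\leq1+\tau/\sqrt a$ and $\tau\,dx=du$, as in Lemma \ref{lem:scalar}. On $I$ we have $u\leq t\omega$ and $-\delta<x<(1+t)\omega$, while $t\leq t/\sqrt a=\sqrt{A/m}$. Therefore,
\begin{align}
\E_{Q_t}e^F\leq C+\frac C\delta\Big(\delta+\omega+\frac{\omega}{\sqrt m}\Big)\leq C+o(1).
\end{align}
Since $\psi(a)\leq\log(1/a)$, the Donsker--Varadhan inequality and \eqref{eqn:kl} give $\limsup\nu(S\in I)\leq C/\log(1/\delta)$. As $\ell''=1$ on $(\kappa-\delta,\kappa-\omega]$, letting $\delta\downarrow0$ yields
\begin{align}\label{eqn:active}
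\liminf\alpha\,\nu\big(\ell''(S)=1\big)\geq\zeta_*.
\end{align}

\subsection{The contradiction}

Put $t_0=\sqrt{A/m}$, which diverges, so that $a(\theta t_0)=\theta^2$. Write $\hat t=\hat\theta t_0$. By \eqref{eqn:active} and $b+\zeta_*>1$, there is a $c>0$ such that eventually
\begin{align}\label{eqn:unstable}
b\theta^2+\zeta(\theta t_0)\geq1+c\qquad\text{for }1-c\leq\theta\leq1.
\end{align}
In particular, $\hat\theta<1-c$, and $b\theta^2+\zeta(\theta t_0)\geq1$ on $[\hat\theta,1]$. A change of variables in \eqref{eqn:Qt} gives
\begin{align}
\frac{dQ_t}{dQ_0}=(1+t\ell'')\exp\Big(\frac{t\lambda\rho}{A}-\frac{(1+b)t^2\lambda^2}{2A}\Big).
\end{align}
Consequently, $\alpha\KL(\nu\,\Vert\,Q_{\theta t_0})-\psi(\theta^2)/2=\alpha\KL(\nu\,\Vert\,Q_0)-f(\theta)$, where
\begin{align}
f(\theta)=\varrho\,\theta-\frac{1+b\theta^2}{2}-\log\theta+\alpha\,\E_\nu\log\big(1+\theta t_0\ell''(S)\big).
\end{align}
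The left side of this identity is non-positive at $\hat\theta$ by \eqref{eqn:kl}, and non-negative at $\theta=1$. Hence $f(1)\leq f(\hat\theta)$.

However, \eqref{eqn:seq} and \eqref{eqn:active} give
\begin{align}
f'(1)=\varrho-b-1+\alpha\,\E_\nu\frac{t_0\ell''}{1+t_0\ell''}\geq-o(1),\qquad\theta^2f''(\theta)=1-b\theta^2-\zeta(\theta t_0).
\end{align}
Thus $f$ is concave on $[\hat\theta,1]$, and $f''\leq-c$ on $[1-c,1]$ by \eqref{eqn:unstable}. It follows that $f(1)-f(\hat\theta)\geq c^3/2-o(1)$, which is eventually positive. This contradiction shows that $\alpha_c^+<\aRS$. \qed

\end{document}
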